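# One Count per Layer: A Short Proof of k-WL Expressive Power for Reduced Equivariant Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph networks are built from equivariant linear maps, whose number grows rapidly with the tensor order. He and Cheng (2025) retained a small subset of these maps and showed that the resulting order-$k$ networks, GNN-a and GNN-b, are as discriminative as the $k$-WL and $k$-FWL tests. Their proof, like earlier ones, simulates each round of the test by encoding and hashing multisets of colors.

We give a short, self-contained proof without this simulation. The network stores one integer $X$ per tuple and replaces it by $(n+1)X+Y$, where $Y$ is a single count, for as long as this separates more tuples. The same argument serves both models, and all computations are exact. We also show that the GNN-b theorem fails if all arguments of its Boolean functions must read the same channel.

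**Keywords:** Equivariant layers, Expressive power, Weisfeiler-Leman, Partition refinement

## 1. Introduction

The Weisfeiler-Leman tests are the usual yardstick for graph neural networks. Maron et al. (2019a) proved that order-$k$ networks with all equivariant linear layers can separate any two graphs that $k$-WL separates. He and Cheng (2025, Theorems 4 and 5) obtained this guarantee for GNN-a, which has a much smaller basis. They also obtained the guarantee for the folklore test $k$-FWL with GNN-b, which adds Boolean functions.

The work in these proofs lies in reproducing a whole round of the test inside a network. This is more than the theorems require. It is enough to reach some coloring that no count can split, and the splits may be made one at a time, in any order. The resulting proof compares with earlier ones as follows.

1. **It needs fewer tools.** It uses no multiset encoding, hash function, linear independence argument or approximation theorem. It rests on two lemmas of a few lines each, both proved here.
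2. **It applies to the basis as listed.** The listed axis sums skip tuples with repeated entries, and we respect this restriction. We cover every $k\ge2$ and every number of vertices.
3. **It gives explicit networks.** The weights are integers, and each refinement step of GNN-a needs four ReLU units, whatever $n$ and $k$ are.

The description of GNN-b admits two readings. We prove the theorem for the general one and disprove it for the narrower one (Sections 5.2 and 5.4).

## 2. Related work

**Simulating the tests.** Xu et al. (2019) and Grohe (2021) construct injective sum encodings of multisets. Morris et al. (2019) restore linear independence of the feature vectors at each layer. Maron et al. (2019a), working with the basis of Maron et al. (2019b), use multisymmetric power sums and universal approximation. He and Cheng (2025) sum one-hot vectors and refer to Maron et al. (2019a) for the approximation of the hash function.

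The simplest complete simulation we know is that of Bravo et al. (2024), who simplify a result of Amir et al. (2023). It covers $k$-WL but not $k$-FWL, and it needs a lemma on analytic functions to keep scalar features linearly independent over $\mathbb Q$. Barceló et al. (2020) evaluate counting formulas exactly with piecewise linear activations. That route reaches the tests through their logical characterization (Cai et al., 1992).

**Ideas used here.** Splitting by one class at a time comes from partition refinement algorithms (Hopcroft, 1971; Paige and Tarjan, 1987). Our stable relations are winning strategies in bijective games of the kind introduced by Hella (1996), and Lemma 3 is standard. Storing counts as digits appears in Xu et al. (2019), and Bravo et al. (2024) also give the old feature a large weight so that it can be recovered. The example in Section 5.4 uses the switching construction of Muzychuk et al. (2019). Our contribution is to let partition refinement replace the simulation, and to carry it out within the reduced basis.

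**Recent advances.** Rosenbluth and Grohe (2025) match color refinement with a recurrent ReLU network that is given the graph size. Kojelis and Lutz (2026) match a fixed number of rounds on graphs of all sizes with integer weights, assuming Schanuel's conjecture. In the theorems considered here, the network may depend on the two graphs.

## 3. Linear layers

Fix $k\ge2$. Graphs have vertex set $[n]=\{1,\dots,n\}$ and may be directed or labeled. For $v\in[n]^k$, let $v[j\leftarrow w]$ be $v$ with its $j$-th entry replaced by $w$. A tuple is *injective* if its entries are distinct, and $w\notin v$ means that $w$ is not an entry of $v$. A *channel* is a tensor $X:[n]^k\to\mathbb R$.

### 3.1 Basis elements

Our main construction uses the following elements of category (I) in He and Cheng (2025, Section 3.2):

$$
(D_jX)(v)=\begin{cases}\displaystyle\sum_{w\notin v}X(v[j\leftarrow w]),& v\text{ injective},\\ 0,&\text{otherwise},\end{cases}
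\qquad\quad
h_k(X)=\sum_{v\text{ injective}}X(v).
$$

We also use the diagonal sum $\operatorname{tr}(X)=\sum_wX(w,\dots,w)$ from category (III). For very small graphs we use the map to order $l<k$ from category (II) given on injective $l$-tuples by

$$(R_lX)(v_1,\dots,v_l)=X(v_1,\dots,v_l,v_l,\dots,v_l).$$

As in that paper, a linear layer combines basis elements and the identity, mixes channels, and adds a bias that depends on the equality pattern of the index. A GNN-a network alternates linear layers with multilayer perceptrons (MLPs) applied at each tuple, and ends with an invariant layer. We take the activation to be $\sigma(x)=\max(x,0)$. Other activations are treated in Section 5.3.

### 3.2 Tensor representation of graphs

Tuples $v$ of $G$ and $v'$ of $G'$ have the same *atomic type* if $v_r\mapsto v'_r$ is a well-defined isomorphism between the subgraphs they induce. As in the proofs of He and Cheng, the input at each tuple is a binary vector encoding its atomic type. They also describe a sparser input with $k-1$ adjacency channels. Appendix A.1 shows that it suffices for simple graphs.

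Throughout, channels and colors at primed tuples are evaluated in $G'$.

## 4. Properties of the layers

### 4.1 Invariance property

**Proposition 1** *A GNN-a network takes equal values on isomorphic graphs.*

**Proof.** Basis elements and biases are defined by equalities between indices, which a relabeling of the vertices preserves. The MLPs act identically at every tuple. A relabeling therefore permutes every channel and leaves the final sum unchanged. □

### 4.2 Splitting property

For integers $x\ge0$ and $a$,

$$
x=\sigma(x),\qquad \mathbf 1[x=a]=\sigma(x-a+1)-2\sigma(x-a)+\sigma(x-a-1). \tag{1}
$$

Thus four units can keep a channel $X$ of nonnegative integers and mark one of its level sets. A *counting rule* is a piece of network that keeps such a channel $X$ and computes from it a channel $Y$ with values in $\{0,\dots,n\}$. An example is $Y=D_j\mathbf 1[X=a]$.

**Lemma 2** *Fix graphs $G,G'$ on $[n]$ and a set of counting rules. Some network computes a channel $X$ of nonnegative integers with the following property. If $X(v)=X(v')$, then $v$ and $v'$ have the same input vector, and $Y(v)=Y(v')$ for every rule applied to $X$.*

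**Proof.** Start with $X$ equal to the input vector read as a binary numeral. While some rule gives a channel $Y$ that separates two tuples with the same value of $X$, append the step

$$X\;\leftarrow\;(n+1)X+Y. \tag{2}$$

Division by $n+1$ recovers the old $X$ as quotient and $Y$ as remainder. So no distinction is lost, and the number of values of $X$ increases. The two graphs have $2n^k$ tuples in total, so the process stops. □

## 5. The expressive power of the networks

We describe both tests at once. Let $\mathcal J=\{\{1\},\dots,\{k\}\}$ for $k$-WL and $\mathcal J=\{[k]\}$ for $k$-FWL. The color $c^0(u)$ is the atomic type of $u$. The color $c^{t+1}(u)$ consists of $c^t(u)$ and, for each $J\in\mathcal J$, the multiset

$$
\{\!\{\,(c^t(u[j\leftarrow w]))_{j\in J}\;:\;w\in[n]\,\}\!\}. \tag{3}
$$

The test *distinguishes* two graphs if their multisets of colors $c^t$ differ for some $t$. Graphs of different sizes are separated by $\operatorname{tr}(\mathbf 1)=n$, so from now on $G$ and $G'$ both have vertex set $[n]$.

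Call a relation $\sim$ between tuples of $G$ and tuples of $G'$ *stable* if, whenever $u\sim u'$:

- $u$ and $u'$ have the same atomic type;
- for each $J\in\mathcal J$ there is a permutation $\pi$ of $[n]$ with $u[j\leftarrow w]\sim u'[j\leftarrow\pi(w)]$ for all $j\in J$ and $w\in[n]$.

**Lemma 3** *If the test distinguishes $G$ and $G'$, then every stable relation is empty.*

**Proof.** Related tuples have the same color $c^t$ by induction on $t$, since $\pi$ matches the multisets (3). Suppose that $u\sim u'$. Replacing the first entries by $w$ and $\pi(w)$ gives $n$ related pairs. In each pair, replace the second entries in the same way, and continue through all $k$ positions. The resulting $n^k$ related pairs contain each tuple of each graph exactly once. Hence the color multisets agree for every $t$, a contradiction. □

### 5.1 k-WL discriminative power

**Theorem 4** (He and Cheng, 2025, Theorem 4) *If $k$-WL distinguishes $G$ and $G'$, then some order-$k$ GNN-a network $F$ has $F(G)\ne F(G')$.*

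**Proof.** Suppose first that $n\ge k$. Take $X$ from Lemma 2 for the rules $Y=D_j\mathbf 1[X=a]$, with $j\in[k]$ and $a\in\mathbb Z$. Write $u\sim u'$ if there are injective tuples $v,v'$ with $X(v)=X(v')$ such that the map $v_r\mapsto v'_r$ is defined on the entries of $u$ and carries $u$ to $u'$.

We check that $\sim$ is stable. The map $v_r\mapsto v'_r$ is an isomorphism of induced subgraphs, so $u$ and $u'$ have the same atomic type. Now fix a position $i$. The entries of $u$ in the other $k-1$ positions omit some $v_j$. For every $a$, the count $D_j\mathbf 1[X=a]$ agrees at $v$ and $v'$. Hence there is a bijection $\pi$ from the vertices outside $v$ to those outside $v'$ with

$$X(v[j\leftarrow w])=X(v'[j\leftarrow\pi(w)]).$$

Extend it by $\pi(v_r)=v'_r$. Then $u[i\leftarrow w]\sim u'[i\leftarrow\pi(w)]$ for every $w$. The witnesses are $v,v'$ if $w$ is an entry of $v$, and $v[j\leftarrow w],\,v'[j\leftarrow\pi(w)]$ otherwise.

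By Lemma 3, $\sim$ is empty. So a value $a$ that $X$ takes on an injective tuple of $G$ is taken on no injective tuple of $G'$. The network $F=h_k(\mathbf 1[X=a])$ is therefore positive on $G$ and zero on $G'$.

If $n<k$, use (1) to compute the indicator $Z$ of the atomic type that $(1,\dots,n,n,\dots,n)$ has in $G$. Then $F=h_n(R_nZ)$ counts isomorphisms from $G$ to the input graph, so it too is positive on $G$ and zero on $G'$. □

### 5.2 k-FWL discriminative power

**Type-b networks.** GNN-b replaces a linear layer by a block of three stages. An equivariant layer lifts binary channels $Z_1,\dots,Z_k$ to the order-$(k+1)$ tensors $(w,v)\mapsto Z_j(v[j\leftarrow w])$. Boolean functions combine these entrywise, and a second equivariant layer sums over $w$. The input channels are passed along. We need only the conjunction, for which the block computes

$$
Y(v)=\sum_{w\in[n]}\ \prod_{j=1}^k Z_j(v[j\leftarrow w]). \tag{4}
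$$

This is the generalized matrix product of Maron et al. (2019a) on binary tensors. The channel weights of the first layer select the $Z_j$, which may be different channels. Section 5.4 shows that this freedom cannot be dropped.

**Theorem 5** (He and Cheng, 2025, Theorem 5) *If $k$-FWL distinguishes $G$ and $G'$, then some order-$k$ GNN-b network $F$ has $F(G)\ne F(G')$.*

**Proof.** Take $X$ from Lemma 2 for the rules (4) with $Z_j=\mathbf 1[X=a_j]$, over all integers $a_1,\dots,a_k$. If $X(v)=X(v')$, then each vector $(a_1,\dots,a_k)$ occurs equally often as $(X(v[j\leftarrow w]))_{j}$ and as $(X(v'[j\leftarrow w]))_{j}$ when $w$ ranges over $[n]$. So the relation $X(v)=X(v')$ is stable, and by Lemma 3 it is empty. Let $a$ be the value of $X$ at $(1,\dots,1)$ in $G$. Then $F=\operatorname{tr}(\mathbf 1[X=a])$ is positive on $G$ and zero on $G'$. □

In their proof for GNN-a, He and Cheng use the unrestricted sums $\sum_{w\in[n]}X(v[j\leftarrow w])$. If these are taken as the layers, the proof just given also proves Theorem 4, with one $j$ at a time. The extra stability check in Section 5.1 is needed only because the listed elements $D_j$ skip repeated entries.

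### 5.3 Identifying isomorphic graphs

Each stage of a type-b block commutes with relabeling the vertices, so Proposition 1 holds for GNN-b as well. This completes the main result of He and Cheng.

**Corollary 6** *Order-$k$ GNN-a and GNN-b networks never separate isomorphic graphs, and they are at least as discriminative as $k$-WL and $k$-FWL, respectively.*

For $k\ge2$, the tests $k$-FWL and $(k+1)$-WL distinguish the same graphs (Cai et al., 1992; Grohe, 2021). The second guarantee can therefore also be phrased in terms of $(k+1)$-WL.

The choice of ReLU is inessential, because on $G$ and $G'$ each MLP is evaluated at only finitely many points. With any continuous nonpolynomial activation, one hidden layer can take prescribed values at finitely many points (Pinkus, 1999, Theorem 5.1). Both theorems thus hold for all such activations.

### 5.4 A graph isomorphism testing example

He and Cheng define the type-b block by its three stages, but their formula (6) feeds the same channel to every argument of a Boolean function. Call a network *tied* if it is restricted in this way, so that $Z_1=\dots=Z_k$ in each application. Theorem 5 is false under this restriction.

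**Proposition 7** *There are two simple graphs on 63 vertices that 2-FWL distinguishes and that no tied order-2 GNN-b network separates.*

**Proof.** See Appendix A.2.

## 6. Conclusion

Both expressiveness theorems follow from repeating the step $X\leftarrow(n+1)X+Y$ until it splits nothing. There are fewer than $2n^k$ steps, each using four ReLU units for GNN-a or $3k+1$ for GNN-b. The cost is that the network may have more layers than the test has rounds, and its integers gain a base-$(n+1)$ digit at every step. Neither theorem restricts depth or precision, but the construction is not meant as a practical architecture.

## Appendix A.

Neither part of this appendix is used in the proofs of Theorems 4 and 5.

### A.1 The input with k − 1 channels

Let $A$ be the adjacency matrix of a simple (undirected, loopless, unlabeled) graph, and put $e_{pq}(v)=A(v_p,v_q)$, so that $e_{pq}=e_{qp}$. The sparse input of He and Cheng (2025, Section 3.3) consists of the channels $e_{r,r+1}$.

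**Proposition 8** *For simple graphs, Theorems 4 and 5 hold even when $e_{12}$ is the only input channel.*

**Proof.** To obtain every $e_{pq}$ with $p\ne q$ from $e_{12}$, it is enough to compute $e_{ps}$ from $e_{pq}$ for distinct $p,q,s$.

*GNN-b.* The biases supply the channels $\mathbf 1[v_q=v_s]$. In (4), take $Z_q=\sigma(e_{pq}+\mathbf 1[v_q=v_s]-1)$ and all other $Z_j=1$. The result is $e_{ps}$. The adjacency and equality channels together encode the atomic type.

*GNN-a, $n>k$.* Put $f=D_qe_{pq}$, so that $f(v)=\sum_{w\notin v}A(v_p,w)$ for injective $v$. For $w\notin v$,

$$f(v[s\leftarrow w])=f(v)-A(v_p,w)+A(v_p,v_s).$$

Summing over these $w$ gives

$$(n-k)\,e_{ps}=D_sf-(n-k-1)f \tag{5}$$

on injective tuples. The right side vanishes on all other tuples. We thus obtain binary channels that encode the atomic type of every injective tuple, which is all that the proof of Theorem 4 uses.

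*GNN-a, $3\le n\le k$.* Apply $R_{n-1}$ to $e_{12}$, and use (5) at order $n-1$ to obtain all $e_{pq}$. An injective $(n-1)$-tuple $v$ omits one vertex $z$, and $(D_qe_{pq})(v)=A(v_p,z)$. These channels list the entire adjacency matrix in the vertex order $(v,z)$. Let $Z$ indicate the list that $G$ has at $(1,\dots,n-1)$. Then $h_{n-1}(Z)$ counts isomorphisms from $G$ to the input graph.

*GNN-a, $n\le2$.* The only non-isomorphic pair has $n=2$. It is separated by $h_2(R_2e_{12})$, where $R_2$ is the identity if $k=2$. □

### A.2 Proof of Proposition 7

**The graphs.** Let $\omega$ generate $\mathbb F_8^\times$. The vertex set $\mathbb F_8^2\setminus\{0\}$ is partitioned into nine lines through the origin, with seven vertices each. For $x,y$ on different lines, define $s(x,y)\in\mathbb Z_7$ by $\det(x,y)=\omega^{s(x,y)}$. The function $s$ is symmetric because the characteristic is 2.

Fix a line $\ell$. For $G$, put $\varepsilon(x,y)=1$ always. For $G'$, put $\varepsilon(x,y)=-1$ if $x$ or $y$ lies on $\ell$, and $1$ otherwise. For $a,b:\mathbb Z_7\to\mathbb R$ with $a$ even, define the symmetric matrix

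$$
M(a,b)_{xy}=\begin{cases}a(d),&y=\omega^dx,\\ b(\varepsilon(x,y)s(x,y)),&x,y\text{ on different lines}.\end{cases}
$$

Each graph has adjacency matrix $M(\mathbf 1_{\{\pm1\}},\mathbf 1_{\{0,1,3\}})$, formed with its own $\varepsilon$.

**A squaring identity.** Let $*$ denote convolution on $\mathbb Z_7$. Put $\beta=\sum_tb(t)$ and $r(d)=\sum_tb(t)b(t+d)$. Both $r$ and $a*a$ are even. For either choice of $\varepsilon$,

$$M(a,b)^2=M(a*a+8r,\ 2\,a*b+\beta^2). \tag{6}$$

To see this, split $\sum_zM_{xz}M_{zy}$ according to the line of $z$. If $y=\omega^dx$, their common line contributes $(a*a)(d)$, and each other line contributes $r(\pm d)=r(d)$.

If $x,y$ lie on different lines, each of these two lines contributes $(a*b)(\varepsilon(x,y)s(x,y))$, since $a$ is even. The map $z\mapsto(s(x,z),s(z,y))$ is a bijection from the remaining 49 vertices to $\mathbb Z_7^2$, so in $G$ they contribute $\beta^2$. The same holds in $G'$. If $x$ or $y$ lies on $\ell$, the signs only negate one coordinate of the bijection. Otherwise they only change the contribution of $\ell$ from some $r(d)$ to $r(-d)=r(d)$. This proves (6).

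**Tied networks agree.** The matrix $M=M(a,b)$ has diagonal entries $a(0)$, and all its row and column sums equal $\rho=\sum_da(d)+8\beta$. We claim that every order-2 channel of a tied network is $M(a,b)$, with the same $a,b$ for both graphs. This holds for the inputs and biases, and it is preserved by entrywise functions of several channels.

It is preserved by $D_1$ and $D_2$, which give $\rho-a(0)-M_{xy}$ off the diagonal and zero on it. For a binary channel $M$, a tied block counts the patterns $11,10,01,00$, obtaining

$$(M^2)_{xy},\qquad \rho-(M^2)_{xy},\qquad \rho-(M^2)_{xy},\qquad 63-2\rho+(M^2)_{xy}.$$

So (6) proves the claim. Every channel of order 1 or 0 is then the same constant on both graphs, and the outputs agree.

**2-FWL distinguishes the graphs.** By (6), an edge within a line lies in 8 triangles. An edge with $\varepsilon s=3$ lies in 9, and an edge with $\varepsilon s\in\{0,1\}$ lies in 11. Hence $c^1$ determines the entries of $P=M(0,\mathbf 1_{\{3\}})$ and $Q=M(0,\mathbf 1_{\{0,1\}})$, by the same rule in both graphs. Consequently $c^2$ determines the entries of $PQ$.

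In $G$, the bijection above gives $(PQ)_{xy}=2$ for $x,y$ on different lines. For $y=\omega^dx$, each of the other eight lines contributes $\mathbf 1[3+d\in\{0,1\}]$. So every entry of $PQ$ is 0, 2 or 8.

In $G'$, take $x\notin\ell$ and $y=\omega^4x$. The seven lines other than $\ell$ and the line of $x$ contribute 1 each. The only $z\in\ell$ with $P_{xz}=1$ has $s(x,z)=-3$, so $\varepsilon(z,y)s(z,y)=-1$ and $Q_{zy}=0$. Thus $(PQ)_{xy}=7$, and $G'$ has a color that $G$ lacks. □
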